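\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\title{Sparse matrices times two columns: Makarov's overlapping subproblems require exactly~$28$ non-commutative multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two subproblems of Makarov's $5\times5$ algorithm can be solved together with~$28$ multiplications instead of~$30$. We prove that their joint tensor rank is exactly~$28$ over every field. To do so, we view them as the product of one sparse matrix by two columns, and we show that in any such product each independent cycle of the sparsity pattern saves at most one multiplication. We also determine the rank for every symmetric pattern with full diagonal whose graph has at most one cycle. For instance, it is~$5n-3$ for tridiagonal matrices and~$5n$ for periodic tridiagonal matrices of order~$n\ge3$.
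\end{abstract}

\section{Introduction}

Strassen's algorithm~\cite{strassen} splits a matrix product into seven smaller ones. In~1987, Makarov~\cite{makarov} used an uneven splitting of this kind to multiply $5\times5$ matrices with~$100$ multiplications. Thirty years later, Sedoglavic~\cite{sedoglavic} reached~$99$. He noticed that two of the subproblems, called~$M_1$ and~$M_2$, need only~$28$ multiplications when they are solved together, and he left the interpretation of this saving open. Other methods have since brought the $5\times5$ bound down to~$93$~\cite{mp}, but they say nothing about the saving itself.

Taken together, $M_1$ and~$M_2$ form a partial matrix product in the sense of Sch\"onhage~\cite{schonhage}: a $5\times5$ matrix with~$17$ prescribed non-zero positions is multiplied by two columns. With one column, a sparse matrix costs one multiplication per entry, whatever its pattern~\cite{yelim}. In this note, we ask \emph{how the cost of two columns depends on the pattern, and whether~$28$ is optimal for Makarov's pattern}.

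\begin{notation}
Let~$K$ be a field. A \emph{pattern} is a set~$H$ of matrix positions. We see it as a bipartite graph whose vertices are the non-empty rows and columns. It has~$|H|$ edges, $v(H)$ vertices and~$c(H)$ connected components. We denote by~$R(H)$ the rank over~$K$ of the tensor
\[
\sum_{(i,j)\in H}\ \sum_{k=1}^{2} X_{ik}\,Y_{kj}\,Z_{ij}.
\]
This is the number of non-commutative (bilinear) multiplications needed to multiply a matrix of pattern~$H$ by two columns. It is also the number needed to compute the entries~$(XY)_{ij}$, $(i,j)\in H$, of a product with inner dimension~$2$, and we work with this second problem.

We denote by~$L(H)$ the least number of products of two linear forms, each in the entries of both~$X$ and~$Y$, whose span contains these~$(XY)_{ij}$. This is the cost when commutativity is allowed.
\end{notation}

\begin{theorem}\label{th:cycles}
For every pattern~$H$ and every field,
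\[
R(H)\ \ge\ L(H)\ \ge\ |H|+v(H)-c(H).
\]
If the characteristic is not~$2$, the second inequality is an equality.
\end{theorem}

The trivial algorithm uses~$2|H|$ multiplications, and $|H|-v(H)+c(H)$ is the number of independent cycles of~$H$. So each cycle saves at most one multiplication.

For a simple graph~$G$, let~$H_G$ be the pattern made of the whole diagonal and of the positions~$(i,j)$ and~$(j,i)$ for each edge~$\{i,j\}$. Makarov's pattern is~$H_G$ for the \emph{bowtie}, the graph made of two triangles with one common vertex.

\begin{theorem}\label{th:graphs}
Let~$G$ have~$n$ vertices and~$q$ edges. Over every field,
\[
R(H_G)=2n+3q
\]
if~$G$ has at most one cycle, or if~$G$ has exactly two cycles and they form a bowtie.
\end{theorem}

\begin{corollary}\label{cor}
Over every field, the pair~$(M_1,M_2)$ has rank~$28$. The product by two columns has rank~$5n-3$ for a tridiagonal matrix of order~$n$, and rank~$5n$ for a periodic tridiagonal matrix of order~$n\ge3$.
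\end{corollary}

The closest earlier results concern full $m\times n$ patterns. There, the value $mn+m+n-1$ of Theorem~\ref{th:cycles} is Waksman's commutative upper bound~\cite{waksman} and Bl\"aser's lower bound on the rank~\cite{blaser}. When~$G$ is an edge, Theorem~\ref{th:graphs} is the optimality of Strassen's algorithm~\cite{hk,winograd71}. When~$G$ is a triangle, it is the value~$15$, proved by Hopcroft and Kerr~\cite{hk} over~$\mathbb F_2$ and by Burichenko~\cite{burichenko} over all fields. In~2026, Shitov~\cite{shitov} settled the $2\times n$ patterns, and Yang~\cite{yang} settled the $3\times n$ patterns for~$n\le6$ and improved the lower bounds for larger ones. These results do not determine the rank of overlapping blocks. For~$(M_1,M_2)$, Yang's rank~$25$ for the $3\times5$ pattern, followed by two substitutions, suggests at best~$27$.

Our upper bounds are adaptations of known identities. The lower bounds are the contribution of this note. They use the substitution method and a variant of Shitov's inequality, both applied to an auxiliary dimension instead of the number of multiplications.

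\section{Two algorithms for sparse patterns}\label{sec:algo}

Let $X_i=(X_{i1},X_{i2})$ and $Y_j=(-Y_{2j},Y_{1j})$, so that $(XY)_{ij}=\det(X_i,Y_j)$. The first algorithm is the basic construction of Hopcroft and Kerr~\cite{hk}, read on a graph.

\begin{lemma}\label{lem:upper}
If~$G$ is $3$-colourable, with~$n$ vertices and~$q$ edges, then $R(H_G)\le2n+3q$ over every field.
\end{lemma}

\begin{proof}
Take three pairwise independent linear forms on~$K^2$, and use the three pairs of them as colours. At a vertex~$i$ of colour~$\{\alpha,\beta\}$, compute
\[
m_1=\alpha(X_i)\,\beta(Y_i),\qquad m_2=\beta(X_i)\,\alpha(Y_i).
\]
Their difference is a non-zero multiple of~$\det(X_i,Y_i)$.

Let~$j$ be a neighbour of~$i$, of colour~$\{\beta,\gamma\}$. Rescale the forms so that $\beta=\alpha+\gamma$. The products
\[
m_3=\beta(X_j)\,\gamma(Y_j),\qquad m_4=\gamma(X_j)\,\beta(Y_j)
\]
are available from the vertex~$j$. For the edge~$\{i,j\}$, compute
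\begin{align*}
m_5&=\gamma(X_i+X_j)\,\alpha(Y_i+Y_j),\\
m_6&=\alpha(X_i+X_j)\,\gamma(Y_i+Y_j),\\
m_7&=\bigl(\alpha(X_i)-\gamma(X_j)\bigr)\bigl(\alpha(Y_i)-\gamma(Y_j)\bigr).
\end{align*}
Expanding gives
\begin{align*}
\gamma(X_i)\alpha(Y_j)-\alpha(X_i)\gamma(Y_j)&=m_5+m_7-m_2-m_4,\\
\gamma(X_j)\alpha(Y_i)-\alpha(X_j)\gamma(Y_i)&=m_1+m_3-m_6-m_7.
\end{align*}
The left sides are non-zero multiples of $\det(X_i,Y_j)$ and $\det(X_j,Y_i)$.
\end{proof}

\begin{remark}\label{rem:makarov}
In~\cite[\S3]{sedoglavic}, each of~$M_1$ and~$M_2$ multiplies a $3\times3$ matrix by a $3\times2$ matrix, and the last diagonal entry of the left factor of~$M_2$ is~$0$. The two right factors have the same last row~$(b_{52},b_{54})$. The last rows of the two results are added, since both contribute to~$(c_{52},c_{54})$. The~$17$ left entries are linearly independent, and so are the~$10$ distinct right entries.

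Place the two left factors in a $5\times5$ matrix so that they overlap in their last diagonal entries. The pair then becomes the product of a matrix with the bowtie pattern by two columns. This interprets Sedoglavic's saving: each triangle costs $2\cdot3+3\cdot3=15$, and the two products of the common vertex are needed only once.
\end{remark}

The second algorithm runs the identities of Winograd~\cite{winograd68} and Waksman~\cite{waksman} along a spanning forest.

\begin{lemma}\label{lem:comm}
If the characteristic is not~$2$, then $L(H)\le|H|+v(H)-c(H)$.
\end{lemma}

\begin{proof}
Write~$(f_k,g_k)$ for the vector~$X_k$ or~$Y_k$ attached to a vertex~$k$ of~$H$, and let $d_k=f_kg_k$. For an edge joining a row~$i$ to a column~$j$,
\begin{align*}
(f_i-f_j)(g_i+g_j)&=d_i-d_j+(XY)_{ij},\\
(f_i+f_j)(g_i-g_j)&=d_i-d_j-(XY)_{ij}.
\end{align*}
Compute both products on the $v(H)-c(H)$ edges of a spanning forest. This gives their entries, and all differences~$d_i-d_j$ within a component. On any other edge, the first product is then enough.
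\end{proof}

\section{Why does a cycle save at most one multiplication?}\label{sec:system}

We work over the infinite field~$F=K(t)$, and a prime denotes the derivative with respect to~$t$. Vectors of~$F^r$ are multiplied and differentiated coordinatewise.

\begin{notation}
A \emph{system} is a triple of linear maps between finite-dimensional $F$-spaces,
\[
a:P_0\to F^r,\qquad b:Q_0\to F^r,\qquad \pi:F^r\to W,
\]
such that~$\pi$ vanishes on all the vectors $a(x)b(y)$ and $\bigl(a(x)b(y)\bigr)'$. For subspaces $P\subseteq P_0$ and $Q\subseteq Q_0$, let~$S(P,Q)$ be the span of these vectors for $x\in P$ and $y\in Q$, and let~$s(P,Q)$ be its dimension. Set
\[
\varphi(x,y)=\pi\bigl(a(x)'\,b(y)\bigr)=-\pi\bigl(a(x)\,b(y)'\bigr).
\]
This map is $F$-bilinear, because $a(\lambda x)'=\lambda a(x)'+\lambda'a(x)$.

The system \emph{computes}~$H$ if the coordinates of~$P_0$ and~$Q_0$ are indexed by the rows and columns of~$H$, and $\varphi(x,y)=(x_iy_j)_{(i,j)\in H}$. Let~$\sigma(H)$ be the least value of~$s(P_0,Q_0)$ over such systems, and let
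\[
\delta(H)=\sigma(H)-v(H)+c(H).
\]
\end{notation}

\begin{lemma}\label{lem:rank}
$R(H)\ge|H|+\sigma(H)=|H|+v(H)-c(H)+\delta(H)$.
\end{lemma}

\begin{proof}
Consider a bilinear algorithm with products $\xi_\rho(X)\eta_\rho(Y)$, $1\le\rho\le r$. Let $\pi:F^r\to F^H$ be the linear map that recovers the results from the products. It is onto. For column vectors~$x,y$ over~$F$, set
\[
X(x)=x\,(1\ \ t),\qquad Y(y)=\binom{-t}{1}\,y^{\mathsf T}.
\]
Then
\begin{equation}\label{eq:XY}
X(x)Y(y)=0,\qquad X(x)'\,Y(y)=xy^{\mathsf T}=-X(x)\,Y(y)'.
\end{equation}
Let $a_\rho(x)=\xi_\rho(X(x))$ and $b_\rho(y)=\eta_\rho(Y(y))$. The maps~$\xi_\rho$, $\eta_\rho$ and~$\pi$ have coefficients in~$K$, so they commute with differentiation. By~\eqref{eq:XY}, $(a,b,\pi)$ is a system that computes~$H$. Its space~$S(P_0,Q_0)$ lies in~$\ker\pi$, which has dimension~$r-|H|$.
\end{proof}

Call a coordinate~$\rho$ \emph{active} on~$(P,Q)$ if the form~$a_\rho$ is non-zero on~$P$ and~$b_\rho$ is non-zero on~$Q$. The support of~$S(P,Q)$ is the set of active coordinates, and $a(x)'b(y)$ vanishes outside this set for $x\in P$, $y\in Q$.

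Let $\tilde P\subseteq P$, and let~$I$ be a set of coordinates~$\rho$ such that~$a_\rho$ vanishes on~$\tilde P$. Then~$S(\tilde P,Q)$ vanishes on~$I$, so
\begin{equation}\label{eq:cut}
s(P,Q)\ \ge\ s(\tilde P,Q)+\dim S(P,Q)|_I .
\end{equation}
In particular, replacing~$P$ by $P\cap\ker a_\rho$ for an active~$\rho$ lowers~$s$ by at least one. The same holds with~$b$ and~$Q$.

\begin{lemma}\label{lem:delete}
Consider a system that computes~$H$, and patterns $H_2\subseteq H_1\subseteq H$, where~$H_2$ may be empty. Let~$\kappa$ be the number of components of~$H_1$ that do not meet~$H_2$. Let~$P,Q$ be subspaces on which no coordinate indexed by a vertex of~$H_1$ vanishes identically. Let~$d_k$ be the dimension of the projection of~$P\times Q$ to the coordinates indexed by the vertices of~$H_k$.

Then there are $\tilde P\subseteq P$ and $\tilde Q\subseteq Q$ such that~$\tilde P\times\tilde Q$ has the same projection as~$P\times Q$ to the vertices of~$H_2$, and
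\[
s(P,Q)\ \ge\ s(\tilde P,\tilde Q)+d_1-d_2-\kappa .
\]
\end{lemma}

\begin{proof}
Choose a root in each of the~$\kappa$ components. Remove the vertices of~$H_1$ outside~$H_2$ one at a time, in decreasing order of distance to the set formed by the vertices of~$H_2$ and the roots. Each removed vertex that is not a root has a neighbour that is still present. We shrink~$P$ and~$Q$ along the way, never changing their projections to the vertices still present.

Each removal lowers the dimension of the projection by~$0$ or~$1$. If it is by~$0$, or if the vertex is a root, we keep~$P$ and~$Q$. Otherwise, suppose that the vertex is a row~$i$; columns are symmetric. There is~$x\in P$ with~$x_i\ne0$ that vanishes on all other rows still present. Since~$i$ has a neighbour still present, $\varphi(x,y)\ne0$ for some~$y\in Q$. So there is an active~$\rho$ with $a_\rho(x)\ne0$. Replace~$P$ by $P\cap\ker a_\rho$. This is a complement of~$Fx$ in~$P$, so its projection to the remaining rows is unchanged, and~$s$ drops by at least one. This last case occurs at least $d_1-d_2-\kappa$ times.
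\end{proof}

\begin{corollary}\label{cor:mono}
We have $\delta(H)\ge0$, and $\delta(H)\ge\delta(H_2)$ for every non-empty connected pattern $H_2\subseteq H$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:delete} to~$P_0$, $Q_0$ and~$H_1=H$. An empty~$H_2$ gives the first claim. For the second, $\kappa=c(H)-1$. Choose subspaces of~$\tilde P$ and~$\tilde Q$ that project isomorphically onto the row and column coordinates of~$H_2$. Restrict the system to them and discard the results outside~$H_2$. The new system computes~$H_2$, so $s(\tilde P,\tilde Q)\ge\sigma(H_2)$.
\end{proof}

The same deletion argument applies to commutative algorithms.

\begin{proof}[Proof of Theorem~\ref{th:cycles}]
By Lemma~\ref{lem:comm}, and since $R(H)\ge L(H)$, only the lower bound on~$L(H)$ remains. Consider~$r$ products $\xi_\rho(X,Y)\,\eta_\rho(X,Y)$ with recovery map~$\pi$. For $u=(x,y)$, let~$a_\rho(u)$ and~$b_\rho(u)$ be the values of~$\xi_\rho$ and~$\eta_\rho$ at $(X(x),Y(y))$. For a space~$P$ of such vectors~$u$, let~$S(P)$ be the span of the~$a(u)b(u)$ and of their derivatives. By~\eqref{eq:XY}, $S(P)\subseteq\ker\pi$. Polarizing the identity satisfied by the algorithm, and using~\eqref{eq:XY} again, we get for $\bar u=(\bar x,\bar y)$
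\begin{equation}\label{eq:polar}
\pi\bigl(a(\bar u)'\,b(u)+a(u)\,b(\bar u)'\bigr)=(\bar x_iy_j-x_i\bar y_j)_{(i,j)\in H}.
\end{equation}

Start with the whole space~$P$. Remove the vertices of~$H$ one at a time, each having a neighbour still present, until one vertex per component is left. We keep the property that~$P$ projects isomorphically onto the coordinates of the vertices still present. Let~$(u_k)$ be the basis of~$P$ that projects to the standard basis.

When we remove~$k$, with neighbour~$l$, the right side of~\eqref{eq:polar} is non-zero at $(\bar u,u)=(u_l,u_k)$. So for some~$\rho$, one of the forms~$a_\rho,b_\rho$ is non-zero at~$u_k$ and the other is non-zero at~$u_l$. Their product does not vanish identically on~$P$, so~$S(P)$ is non-zero at the coordinate~$\rho$. Intersect~$P$ with the kernel of the form that is non-zero at~$u_k$. The new space is a complement of~$Fu_k$, so it has the required property, and its space~$S(P)$ vanishes at~$\rho$.

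Thus each of the $v(H)-c(H)$ removals lowers $\dim S(P)$, and we obtain $r-|H|=\dim\ker\pi\ge v(H)-c(H)$.
\end{proof}

\section{Why is there no algorithm with~$27$ multiplications?}\label{sec:exact}

Suppose that~$G$ has~$n$ vertices, $q$ edges, $c$ components and $\beta=q-n+c$ independent cycles. Then $|H_G|=n+2q$, $v(H_G)=2n$ and $c(H_G)=c$. So Lemma~\ref{lem:rank} reads
\begin{equation}\label{eq:gap}
R(H_G)\ \ge\ 2n+3q-\beta+\delta(H_G).
\end{equation}
We must show that $\delta\ge1$ for a cycle and that $\delta\ge2$ for the bowtie.

The next lemma adapts to systems Shitov's proof for $2\times n$ patterns (\cite{shitov}, reproduced in~\cite[\S2]{yang}). In this form it can be used after the substitutions~\eqref{eq:cut}.

\begin{lemma}\label{lem:pencil}
In any system, let $\dim P=2$. Let~$z$ be the dimension of the span of~$\varphi(P,Q)$, and let~$\nu$ be the codimension in~$Q$ of $\{y\in Q:\varphi(P,y)=0\}$. Then
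\[
z+\nu\le2\,s(P,Q).
\]
\end{lemma}

\begin{proof}
Discard the coordinates that are not active on~$(P,Q)$, and write $S=S(P,Q)$. Since~$F$ is infinite, $P$ has a basis~$x,\bar x$ such that~$a(x)$ has no zero coordinate. Set
\[
f=a(\bar x)/a(x),\qquad h=a(x)'/a(x),\qquad B=a(x)\,b(Q).
\]
Then $B+fB\subseteq S$ and $\dim B\ge\nu$. For $w=a(x)b(y)$, we have
\[
a(x)'\,b(y)=hw,\qquad a(\bar x)'\,b(y)=hfw+(fw)'-fw'.
\]
The vectors~$w$, $fw$, $w'$ and~$(fw)'$ lie in~$S$, and $\pi(S)=0$. Hence~$\varphi(P,Q)$ lies in $\pi(hS)+\pi(fS)$. The first space has dimension at most~$\dim S$. The second has dimension at most $\dim S-\dim B$, because $\pi(fB)=0$.
\end{proof}

\begin{lemma}\label{lem:cycle}
If~$G$ is a cycle of length~$n\ge3$, then $\sigma(H_G)\ge2n$, that is, $\delta(H_G)\ge1$.
\end{lemma}

\begin{proof}
Consider a system that computes~$H_G$. We keep~$Q=F^n$ and omit it from the notation. Start with~$P=F^n$. As long as $\dim P\ge3$ and some active~$a_\rho$ is proportional on~$P$ to none of the coordinate forms~$x_i$, replace~$P$ by $P\cap\ker a_\rho$. No~$x_i$ ever becomes zero on~$P$. Let~$p\ge2$ be the final dimension. By~\eqref{eq:cut}, it suffices to prove that $s(P)\ge n+p$.

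Put two vertices~$i,j$ in the same \emph{class} when~$x_i$ and~$x_j$ are proportional on~$P$. There are at least two classes, since~$p\ge2$.

\emph{Case $p=2$.} At least two edges of the cycle join different classes, and these edges have at least three endpoints. For such an endpoint~$j$, the forms $x_{j-1},x_j,x_{j+1}$ have rank~$2$ on~$P$. For any other~$j$, they have rank at least~$1$. Summing over the columns~$j$, we get $z\ge n+3$ and $\nu=n$ in Lemma~\ref{lem:pencil}. Hence $s(P)\ge n+2$.

\emph{Case $p\ge3$.} Now every active~$a_\rho$ is proportional on~$P$ to the forms of one class. This partitions the active coordinates into sets~$I_C$ indexed by the classes. Let $w_C=\dim S(P)|_{I_C}$. Lemma~\ref{lem:delete}, with $H_1=H_G$ and~$H_2$ empty, gives
\[
\sum_C w_C\ \ge\ s(P)\ \ge\ p+n-1\ >\ n=\sum_C|C| .
\]
So some class~$C$ has $w_C\ge|C|+1$. Let~$P_C$ be the hyperplane of~$P$ on which the forms of~$C$ vanish. No other~$x_i$ vanishes identically on~$P_C$.

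Let~$H_1$ be the part of~$H_G$ in the rows outside~$C$. If~$C$ consists of~$k$ arcs of the cycle, then so does its complement, and~$H_1$ has at most~$k$ components. A column~$j$ is missing from~$H_1$ only if $j-1$, $j$ and~$j+1$ all lie in~$C$. This holds for at most~$|C|-k$ columns. Lemma~\ref{lem:delete}, with~$H_2$ empty, gives
\[
s(P_C)\ \ge\ (p-1)+(n-|C|+k)-k .
\]
By~\eqref{eq:cut}, $s(P)\ge s(P_C)+w_C\ge n+p$.
\end{proof}

\begin{lemma}\label{lem:bowtie}
If~$G$ is the bowtie, then $\sigma(H_G)\ge11$, that is, $\delta(H_G)\ge2$.
\end{lemma}

\begin{proof}
Let the triangles be~$\{0,1,2\}$ and~$\{0,3,4\}$, and consider a system that computes~$H_G$. We keep~$Q=F^5$ and omit it. Let~$e_0,\dots,e_4$ be the standard basis of~$P_0=F^5$, and let
\[
V_1=\langle x_0,x_1,x_2\rangle,\qquad V_2=\langle x_0,x_3,x_4\rangle
\]
be the spaces of linear forms on the two triangles. Either some product mixes the two triangles, or none does.

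\emph{Case 1: some active~$a_\rho$ lies outside $V_1\cup V_2$.} Write $a_\rho=\lambda_0x_0+\lambda-\mu$, where $\lambda_0\in F$, $0\ne\lambda\in\langle x_1,x_2\rangle$ and $0\ne\mu\in\langle x_3,x_4\rangle$. After renumbering, $x_2$ is not proportional to~$\lambda$ and~$x_4$ is not proportional to~$\mu$. Then $x_0,\mu,x_2,x_4$ are coordinates on $P=\ker a_\rho$.

On~$P$, the form~$\mu=\lambda_0x_0+\lambda$ belongs to both~$V_1$ and~$V_2$. So all five products~$\mu y_j$ are linear combinations of the results, as are the five products~$x_0y_j$. Together with~$x_2y_0$ and~$x_4y_0$, they form a connected pattern~$H$ with four rows and five columns, which the restriction of the system to~$P$ computes.

This pattern contains the full $2\times5$ pattern. For the latter, Lemma~\ref{lem:pencil} gives $2\sigma\ge10+5$, so $\sigma\ge8$ and $\delta\ge2$. By Corollary~\ref{cor:mono}, $s(P)\ge(9-1)+2=10$. Hence $s(P_0)\ge11$ by~\eqref{eq:cut}.

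\emph{Case 2: every active~$a_\rho$ lies in $V_1\cup V_2$.} Let~$I_1$ be the set of active~$\rho$ with $a_\rho\notin V_2$, and~$I_2$ the set of those with $a_\rho\notin V_1$. These sets are disjoint. Let $N_1=\langle e_1,e_2\rangle$ and $N_2=\langle e_3,e_4\rangle$. For~$k=1,2$, the space~$S(N_k)$ is supported on~$I_k$. The span~$W_k$ of~$\varphi(N_k,Q)$ has dimension~$6$, and Lemma~\ref{lem:pencil} with~$\nu=3$ gives $s(N_k)\ge5$.

Suppose that $s(P_0)\le10$. Then
\[
S(P_0)=S(N_1)\oplus S(N_2),\qquad s(N_1)=s(N_2)=5 .
\]
In particular, every active coordinate lies in $I_1\cup I_2$. Let~$\mathbf 1_k\in F^r$ be the indicator vector of~$I_k$. Multiplication by~$\mathbf 1_k$ commutes with differentiation and maps~$S(P_0)$ onto $S(N_k)\subseteq\ker\pi$. Therefore $(\mathbf 1_ka,b,\pi)$ is a system whose whole space~$S$ has dimension~$5$. Its bilinear map~$\varphi_k$ agrees with~$\varphi$ on~$N_k\times Q$, and $\varphi=\varphi_1+\varphi_2$.

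The map $\varphi(e_0,\cdot)$ has rank~$5$ modulo $W_1+W_2$. So one of the maps $\varphi_k(e_0,\cdot)$ has rank at least~$3$ modulo $W_1+W_2$, say for~$k=1$. Choose~$\rho\in I_1$. The form~$a_\rho$ is non-zero on~$N_1$, so the plane
\[
P=\langle e_0,e_1,e_2\rangle\cap\ker a_\rho
\]
has a basis $u,\ e_0+\bar u$ with $u,\bar u\in N_1$. In the system $(\mathbf 1_1a,b,\pi)$, inequality~\eqref{eq:cut} gives $s(P)\le4$.

On the other hand, $\varphi_1(u,\cdot)$ has rank~$3$ and takes its values in~$W_1$, while $\varphi_1(e_0+\bar u,\cdot)$ has rank at least~$3$ modulo~$W_1$. Thus $z\ge6$ and $\nu\ge3$ in Lemma~\ref{lem:pencil}, so $2s(P)\ge9$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graphs} and Corollary~\ref{cor}]
The graphs in the theorem are $3$-colourable, so Lemma~\ref{lem:upper} gives the upper bound. They have $\beta=0$, $1$ or~$2$. Corollary~\ref{cor:mono} and Lemmas~\ref{lem:cycle} and~\ref{lem:bowtie} give $\delta(H_G)\ge\beta$ in each case, and~\eqref{eq:gap} gives the lower bound. For the corollary, take~$G$ to be the bowtie (Remark~\ref{rem:makarov}), a path or a cycle.
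\end{proof}

\section{Concluding remarks}

\begin{remark}
Theorem~\ref{th:cycles}, Theorem~\ref{th:graphs} and Lemma~\ref{lem:cycle} show exactly when commutativity helps for the patterns~$H_G$. In characteristic different from~$2$, we have $R(H_G)=L(H_G)$ if and only if~$G$ is a forest. Indeed, any cycle of~$G$ forces $\delta(H_G)\ge1$.
\end{remark}

\begin{remark}
No improvement of Makarov's algorithm can come from a better joint solution of~$M_1$ and~$M_2$ alone. This says nothing about other groupings of his subproblems, and we do not improve the bounds for $5\times5$ matrices.
\end{remark}

\begin{remark}
The formula of Theorem~\ref{th:graphs} cannot hold for all graphs, since the rank is $n^2+o(n^2)$ for the complete graph~\cite{bd}. We do not know whether it holds for all graphs whose cycles are edge-disjoint. For~$k\ge2$ triangles with one common vertex, our results place the rank between~$12k+4$ and~$13k+2$. These bounds meet only for Makarov's case~$k=2$.
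\end{remark}

\begin{remark}
With~$H_2$ empty, Lemma~\ref{lem:delete} is close to the Kneser theorem of Mirandola and Z\'emor~\cite[Theorem~3.3]{mz} for coordinatewise products of subspaces. Their description of the critical pairs may help to find all patterns, symmetric or not, whose rank meets the bound of Theorem~\ref{th:cycles}.
\end{remark}

\end{document}
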